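# Can equally weighted points beat the empirical characteristic function on long intervals?

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Let $F$ be a distribution on $\mathbf R^d$ with characteristic function $C$, and let $X_1,X_2,\dots$ be independent observations from $F$. Put

$$C_n(t)=\frac1n\sum_{j=1}^n e^{i\langle t,X_j\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

For any positive numbers $T_n$, the bounded differences inequality and the Borel–Cantelli lemma give

$$\Delta_n(T_n)-E\Delta_n(T_n)\to0\quad\text{almost surely.}\tag{1}$$

Thus $\delta=\limsup\Delta_n(T_n)$ is almost surely a constant in $[0,2]$.

The study of $\Delta_n(T_n)$ was begun by Feuerverger and Mureika [6]. Csörgő and Totik [3] proved that $\delta=0$ whenever $\log T_n=o(n)$, and that this range is maximal if $C$ vanishes at infinity. Rates of convergence were obtained later in [2] and, for kernel approximation, in [15]. For other distributions the range can be far longer. For example, given any nondecreasing $T_n$, let $F$ be the law of $\sum\pm s_k$ with independent fair signs, where $0<s_{k+1}\le s_k/3$ and $s_kT_{4^k}\to0$. This $F$ is continuous, but up to an error $o(1/T_n)$ an observation takes at most $\sqrt n$ values, so $\delta=0$.

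Two arguments in [3] do not involve chance. The first shows that if $C_n\to C$ uniformly on all of $\mathbf R^d$ along a single sample path, then $F$ is discrete, and hence the same happens along almost every path. The second uses Dirichlet's theorem. If $d=1$ and $\limsup_{|t|\to\infty}|C(t)|\le L<1$, it rules out consistency for $T_n=e^{\gamma n}$ with $\gamma>\log(2\pi/\arccos L)$, wherever the $n$ points lie. These arguments suggest asking whether, for some $F$, the range of consistency can be enlarged by choosing the points instead of sampling them.

Call $\mu=n^{-1}\sum_{j=1}^n\delta_{x_j}$ an *$n$-point design*. The points $x_j\in\mathbf R^d$ are arbitrary and may coincide. Writing $\hat\mu$ for the characteristic function of $\mu$, set

$$\Delta(\mu,T)=\sup_{|t|\le T}|\hat\mu(t)-C(t)|,\qquad \Delta_n^*(T)=\inf\Delta(\mu,T),$$

where the infimum is over all $n$-point designs. So the points are selected afresh for each $n$, with full knowledge of $F$. Throughout, $c$ denotes positive absolute constants, and the constants implied by $\ll$ are absolute.

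**Theorem 1.** *For every $F$ and every nondecreasing sequence $T_n$,*

$$\frac{c\,\delta^2}{\log(4/\delta)}\le\limsup_{n\to\infty}\Delta_n^*(T_n)\le\delta,$$

*where the left side is $0$ if $\delta=0$. In particular, $\Delta_n^*(T_n)\to0$ if and only if $\Delta_n(T_n)\to0$ almost surely.*

Thus, for each individual distribution, independent sampling has the longest nondecreasing range of consistency that any equal-weight method can have. The reason is arithmetical, and the conclusion may fail if only certain sample sizes are used. The next result says exactly when. Let $\|\cdot\|$ denote the distance to the nearest integer.

**Theorem 2.** *For an infinite set $\mathcal N$ of positive integers the following are equivalent.*

(a) *For every $d$, every $F$ and every nondecreasing $T_n$, if $\Delta_n^*(T_n)\to0$ along $\mathcal N$, then $\Delta_n(T_n)\to0$ almost surely along $\mathcal N$.*

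(b) *For every positive integer $a$,*

$$\kappa(a):=\liminf_{n\to\infty,\ n\in\mathcal N}\ \sup_{m\in\mathcal N,\ m\ge n}\frac nm\Big\|\frac{am}{n}\Big\|>0.$$

Condition (b) holds if the ratios of consecutive elements of $\mathcal N$ tend to a number $\theta>1$ that is not an integer, because then $a\theta^l\notin\mathbf Z$ for some $l$. It also holds if these ratios tend to $1$. So it holds for the Fibonacci numbers and for the primes, while it fails for the powers of $2$.

If the designs are the initial segments of one sequence $x=(x_1,x_2,\dots)$, the logarithm in Theorem 1 disappears. Let $\Delta_n(T;x)$ be the value of $\Delta(\mu,T)$ for the design formed by $x_1,\dots,x_n$.

**Theorem 3.** *For every $F$, $x$, $n$ and $T>0$,*

$$n\big(E\Delta_n(T)\big)^2\ll d+\max_{m\le n}m\,\Delta_m(T;x).$$

*Consequently, if $T_n$ is nondecreasing, then $\limsup\Delta_n(T_n;x)\ge c\,\delta^2$ for every sequence $x$.*

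The square can be attained. Let $I_0(\lambda)=(2\pi)^{-1}\int_0^{2\pi}e^{\lambda\cos\theta}d\theta$ and $I(L)=\sup_{\lambda>0}\{\lambda L-\log I_0(\lambda)\}$.

**Theorem 4.** *For each $0<L<1$ there is a continuous, compactly supported distribution on the line with $\limsup_{|t|\to\infty}|C(t)|\le L$ such that*

(i) *some sequence $x$ satisfies $\limsup\Delta_n(e^{\gamma n};x)\le 2\gamma/I(L)$ for every $\gamma>0$;*

(ii) *$\Delta_n^*(e^{\gamma n})\to0$ along the powers of $2$ for every $0<\gamma<I(L)$.*

To interpret this we use a consequence of Sudakov minoration, derived after Lemma 2. If $d=1$, $\limsup|C(t)|\le L<1$ and $\gamma=\limsup(\log T_n)/n>0$, then

$$\delta\ge c\min\big\{1-L,\ \sqrt{(1-L)\gamma}\big\}.\tag{2}$$

Take $L=1/2$ in Theorem 4 and $T_n=e^{\gamma n}$ with $\gamma\le1$. By (2), (i) and Theorem 3, $\delta$ has exact order $\sqrt\gamma$, while the best sequence has an error of exact order $\gamma$. So Theorem 3 is sharp up to a constant, and the lower bound in Theorem 1 is sharp up to the logarithm. We do not know whether that logarithm is needed.

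Theorem 1 and (2) also show that, for any $L<1$, no designs of all sizes are consistent on a nondecreasing range with $\limsup(\log T_n)/n>0$. The threshold $\log(2\pi/\arccos L)$ thus drops to zero. Yet along the powers of $2$ that threshold is correct for designs up to an additive constant. This follows from (ii), since $I_0(\lambda)\asymp e^\lambda(1+\lambda)^{-1/2}$ shows that the threshold and $I(L)$ are both $\frac12\log\frac1{1-L}+O(1)$.

Part (ii) further shows that neither restriction in Theorem 1 can be dropped. For monotonicity, take $T_n=e^{\gamma n}$ at the powers of $2$ and $T_n=1$ elsewhere. If unequal weights were allowed, the $2^k$-point design would serve for all $2^k\le n<2^{k+1}$ when $\gamma<I(L)/2$.

The closest earlier comparisons of random and chosen points belong to Turán's power sum theory, which corresponds to the uniform distribution on the circle. Erdős and Rényi [5] used random points, Montgomery [9, Chapter 5] proved lower bounds for all points, and Andersson [1] beat the random bound by a factor $\sqrt{\log n}$ on polynomial ranges. Those lower bounds use the vanishing of the target transform, and we know of no earlier comparison valid for every $F$. None can hold for arbitrary bounded function classes: for continuous $F$, consider the indicators of the finite sets that avoid all the chosen points. Sobol' [14] and Owen [10] found constraints on the sample sizes at which an equal-weight sequence can have error $o(1/n)$. Theorem 2 concerns consistency itself, and its designs need not be nested.

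Lemmas 1 and 2 below are standard tools of the theory of random Fourier series [7, 16]. Lemma 3 is an approximate form of the known relations between dissociated sets, entropy and sumsets [11, 13], proved by a support reduction as in [4]. The main step is the Proposition. It says that two designs with close transforms give nearly equal masses to the clusters around a dissociated set, although one set of masses has denominator $n$ and the other $m$. Its proof extracts the linear term of a Riesz product at logarithmic cost, an idea due to Méla [8]. Theorem 3 rests on an iterated box principle, reminiscent of Sanyal's argument [12] for Boolean functions. Theorem 4 combines a random Cantor construction with van der Corput's ordering.

## Proofs

Let $B_T$ be the closed ball of radius $T$ about the origin and $|B_T|$ its volume. For $k\ge0$, let $H_k$ be the infimum of the numbers $h\ge0$ for which some random vector $\tau$ in $B_T$ has density at most $e^h/|B_T|$ and satisfies

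$$E\big(1-\operatorname{Re}C(\tau)\big)\le2\cdot4^{-k}.$$

The $H_k$ are finite and nondecreasing, and $H_0=0$. We write $\xi_j$ for independent fair signs, independent of the sample, and put

$$V=\sup_{|t|\le T}\Big|\frac1n\sum_{j=1}^n\xi_je^{i\langle t,X_j\rangle}\Big|,\qquad \rho(s,t)^2=\frac1n\sum_{j=1}^n\big|e^{i\langle s,X_j\rangle}-e^{i\langle t,X_j\rangle}\big|^2 .$$

Note that $\rho(s,t)^2=2-2\operatorname{Re}C_n(s-t)$. The symmetrization inequalities give

$$\tfrac12E\Delta_n(T)\le EV\le2E\Delta_n(T)+n^{-1/2}.\tag{3}$$

**Lemma 1.** *For every integer $\ell\ge0$,*

$$E\Delta_n(T)\ll2^{-\ell}+n^{-1/2}\sum_{k=0}^{\ell}2^{-k}\sqrt{d+H_k}.$$

*Proof.* Choose $\tau_k$ as in the definition, with $h=H_k+1$. Fix the sample, and let $\eta_k^2$ be the mean of $\rho(\tau_k,0)^2$ over $\tau_k$. The set $\{t\in B_T:\rho(t,0)\le2\eta_k\}$ carries at least $3/4$ of the law of $\tau_k$, so its volume is at least $e^{-H_k-2}|B_T|$. Its translates by points of $B_T$ at mutual $\rho$-distances greater than $4\eta_k$ are disjoint and lie in $B_{2T}$. Hence $B_T$ has a $4\eta_k$-net with at most $2^de^{H_k+2}$ points.

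Chain each $t$ through its nearest points in the nets of levels $0,\dots,\ell$. There are at most $(2^de^{H_k+2})^2$ links of level $k$, each of length at most $4(\eta_{k-1}+\eta_k)$. The subgaussian maximal inequality yields

$$E_\xi V\ll\eta_\ell+n^{-1/2}\Big\{\sqrt d+\sum_{k=1}^\ell(\eta_{k-1}+\eta_k)\sqrt{d+H_k}\Big\}.$$

By Fubini's theorem $E\eta_k^2\le4\cdot4^{-k}$. Average over the sample and use (3). ∎

**Lemma 2.** *Let $0<u\le1$ and $n\ge n_0(u)$. If $t_1,\dots,t_N\in B_T$ satisfy $\operatorname{Re}C(t_p-t_q)\le1-u$ for $p\ne q$, then*

$$E\Delta_n(T)\ge c\min\big\{u,\sqrt{u(\log N)/n}\big\}-n^{-1/2}.$$

*Proof.* By discarding points and changing $c$, we may assume $\log N\le un/64$. The quantity $\rho(t_p,t_q)^2/4$ is an average of independent variables in $[0,1]$ with mean at least $u/2$. Chernoff's bound gives $P\{\rho(t_p,t_q)^2<u\}\le e^{-un/16}$. So with probability at least $1/2$ the vectors

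$$v_p=(\cos\langle t_p,X_j\rangle,\sin\langle t_p,X_j\rangle)_{j\le n}\in[-1,1]^{2n}$$

have mutual Euclidean distances at least $\alpha=\sqrt{un}$. For any $N$ vectors of the cube with mutual distances at least $\alpha$, the Sudakov minoration for Bernoulli processes [16, Theorem 6.4.1] states that

$$E_\xi\max_p\langle\xi,v_p\rangle\ge c\min\{\alpha\sqrt{\log N},\alpha^2\}.$$

The left side is at most $2nE_\xi V$. Now use (3). ∎

To obtain (2), put $u=(1-L)/2$, choose $K$ with $|C(t)|\le1-u$ for $|t|\ge K$, and take $t_p=pK$ for $1\le p\le T_n/K$.

For $w>0$, call $y_1,\dots,y_r\in\mathbf R^d$ *$w$-dissociated* if $v\cdot y:=\sum v_jy_j$ has norm greater than $w$ for every nonzero $v\in\{0,\pm1\}^r$.

**Lemma 3.** *Let $\mu$ be a design with $\Delta(\mu,T)\le\varepsilon$, and let $r\ge1$ be an integer. Suppose that every $w$-dissociated subset of the support of $\mu$ has at most $r$ elements. If $4^{-k}\ge\varepsilon$, then*

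$$H_k\ll r(k+1)+d\log(2+256^kr^2wT).$$

*Proof.* Let $\lambda=100\cdot16^kr$, and let $Y_1,\dots,Y_\lambda$ be points of the support of $\mu$. We first show that their subset sums $Y_S$ fall into few clusters.

Consider a vector $z$ of $\lambda$ nonnegative integers with $\sum z_j\le\lambda$, initially the indicator of $S$. If $z$ has more than $r$ nonzero entries, there is a nonzero $v\in\{0,\pm1\}^\lambda$, supported on those entries, with $|v\cdot Y|\le w$. Choose its sign so that $\sum v_j\le0$, and replace $z$ by $z+bv$, where $b=\min\{z_j:v_j=-1\}$. The entries stay nonnegative, their sum does not grow, and the support shrinks. The point $z\cdot Y$ moves by at most $\lambda w$.

After at most $\lambda$ steps we reach one of at most

$$\binom\lambda r\binom{\lambda+r}r\le N:=(2e^2\lambda^2/r^2)^r$$

vectors. By the Cauchy–Schwarz inequality, a proportion at least $1/N$ of the pairs $S,S'$ therefore satisfy $|Y_S-Y_{S'}|\le2\lambda^2w$.

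Let $R=\min\{T,1/(2\lambda^2w)\}$, and let $\tau$ be the difference of two independent vectors uniform on $B_{R/2}$. Its characteristic function is nonnegative, and is at least $\cos1>1/2$ on $B_{2\lambda^2w}$. Hence

$$E\prod_{j=1}^\lambda\frac{1+\cos\langle\tau,Y_j\rangle}2=4^{-\lambda}\sum_{S,S'}Ee^{i\langle\tau,Y_S-Y_{S'}\rangle}\ge\frac1{2N}.$$

Integrating each $Y_j$ against $\mu$ gives $E\big((1+\operatorname{Re}\hat\mu(\tau))/2\big)^\lambda\ge1/(2N)$. Our choice of $\lambda$ ensures that $\exp(-4^{-k}\lambda/2)\le1/(4N)$. So the event $1-\operatorname{Re}\hat\mu(\tau)\le4^{-k}$ has probability at least $1/(4N)$.

On this event $1-\operatorname{Re}C(\tau)\le2\cdot4^{-k}$. The density of $\tau$ conditioned on it is at most $4N/|B_{R/2}|$. Thus $H_k\le\log(4N)+d\log(2T/R)$, which gives the claim. ∎

**Theorem 1.** The upper bound follows from $\Delta_n^*(T)\le E\Delta_n(T)$ and (1).

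For the lower bound, let $n^{-1/2}\le\varepsilon\le1/2$ and let $\mu$ be an $n$-point design with $\Delta(\mu,T)\le\varepsilon$. Put

$$J=\lceil\sqrt n\rceil,\qquad w=2n^{2J+1}/T,$$

and let $r\le n$ be the largest size of a $w$-dissociated subset of the support of $\mu$. Lemma 3 gives $H_k\ll(r+1)(k+1)+d\sqrt n\log n$ whenever $4^{-k}\ge\varepsilon$. Taking the largest such $k$ as $\ell$ in Lemma 1, we get

$$E\Delta_n(T)\ll\sqrt\varepsilon+\sqrt{r/n}+n^{-1/4}\sqrt{d\log n}.\tag{4}$$

It remains to bound $r$, and this is where the other sample sizes enter.

**Proposition.** *In this situation let $n\ge n_0(d)$. Let $\mathcal M$ be a finite nonempty set of positive integers, and suppose that for each $m\in\mathcal M$ there is an $m$-point design $\mu_m$ with $\Delta(\mu_m,T)\le\varepsilon$. Then there are positive integers $a_1,\dots,a_r$ with $\sum a_j\le n$ and*

$$\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\frac1m\sum_{j=1}^r\Big\|\frac{a_jm}n\Big\|\ll\varepsilon\log\frac1\varepsilon.\tag{5}$$

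We first deduce the theorem. Write $\delta^*=\limsup\Delta_n^*(T_n)$. We may assume that $\delta>0$ and $\delta^*<1/2$. Fix $\varepsilon\in(\delta^*,1/2]$. For large $n$ and all $m\ge n$ we have $\Delta_m^*(T_n)\le\Delta_m^*(T_m)<\varepsilon$. So the Proposition applies with $T=T_n$ and $\mathcal M=\{n+1,\dots,2n\}$.

If $r\ge2$, then every $a_j<n$. As $m$ runs through $\mathcal M$, the number $a_jm/n$ is then equidistributed modulo $1$ on the multiples of $1/q$, for some $q\ge2$. The mean of $\|a_jm/n\|$ is therefore at least $2/9$, and the left side of (5) is at least $r/(9n)$. In all cases, then, $r\ll1+n\varepsilon\log(1/\varepsilon)$.

By (4) and (1), $\delta^2\ll\varepsilon\log(1/\varepsilon)$. In particular $\delta^4\ll\varepsilon$, so that $\log(1/\varepsilon)\ll\log(4/\delta)$ and $\delta^2\ll\varepsilon\log(4/\delta)$. Letting $\varepsilon\downarrow\delta^*$ gives the theorem.

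We now prove the Proposition. We may assume $r\ge1$. Let $y_1,\dots,y_r$ be $w$-dissociated points of the support of $\mu$. The $2r$ points $\pm y_j$ are more than $w$ apart. Let $\operatorname{dist}(x)$ be the distance from $x$ to the nearest of them.

*Choice of scale.* The sets $\{x:n^{2l-1}/T<\operatorname{dist}(x)\le n^{2l+1}/T\}$, $1\le l\le J$, are disjoint. So one of them, call it $W$, satisfies

$$\mu(W)+\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\mu_m(W)\le\frac2J\le2\varepsilon.\tag{6}$$

With its index $l$, put $\sigma=Tn^{-2l}$. Then $\sigma w\ge2n$ and $T/\sigma\ge n^2$. Let $Z_j$ be the union of the closed balls of radius $1/(n\sigma)$ about $y_j$ and $-y_j$. These sets are disjoint, so the numbers $a_j=n\mu(Z_j)$ are positive integers with sum at most $n$.

Let $G$ be the centred normal law with covariance $\sigma^2$ times the identity. Its characteristic function is $g(x)=e^{-\sigma^2|x|^2/2}$. Put $\varphi_j(x)=g(x-y_j)+g(x+y_j)$. For large $n$,

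$$\sum_{j=1}^r|\varphi_j-1_{Z_j}|\le\varepsilon+1_W.\tag{7}$$

Indeed, all the points $\pm y_j$ except the one nearest to $x$ are farther than $n/\sigma$ from $x$, and together they contribute at most $2ne^{-n^2/2}$. The nearest one contributes at most $1/(2n^2)$ if $x\in\bigcup Z_j$, at most $1$ if $x\in W$, and at most $e^{-n^2/2}$ otherwise.

*Riesz products.* For $v\in\{0,\pm1\}^r$ let $|v|=\sum|v_j|$. We claim that for every $x$,

$$\sum_v2^{-|v|}g(x+v\cdot y)=\int e^{i\langle t,x\rangle}\prod_{j=1}^r(1+\cos\langle t,y_j\rangle)\,dG(t)\le2.\tag{8}$$

The integral is largest at $x=0$. There it equals $2^{-r}\sum_{S,S'}g(y_S-y_{S'})$, where the $y_S$ are the subset sums. These sums are more than $w$ apart, so at most $(2p+3)^d$ of them lie within distance $(p+1)w$ of a given one. The integral is therefore at most $1+\sum_{p\ge1}(2p+3)^de^{-2n^2p^2}$, which proves (8) for $n\ge n_0(d)$.

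Fix $m\in\mathcal M$, let $\nu=\mu-\mu_m$, and choose $s_j=\pm1$ so that $s_j\int\varphi_j\,d\nu\ge0$. Define

$$R_z(t)=\prod_{j=1}^r(1+zs_j\cos\langle t,y_j\rangle),\qquad Q(z)=\int R_z(t)\hat\nu(t)\,dG(t).$$

Expanding the product gives

$$Q(z)=\sum_v\Big(\frac z2\Big)^{|v|}\prod_js_j^{|v_j|}\int g(x+v\cdot y)\,d\nu(x).$$

Thus $Q$ is a real polynomial with $Q'(0)=\frac12\sum_j|\int\varphi_j\,d\nu|$. By (8), the moduli of its coefficients sum to at most $4$.

For $-1\le z\le1$ we have $R_z\ge0$, and $\int R_z\,dG\le2$ by (8). The same bound holds for the normal law $G'$ with $2\sigma$ in place of $\sigma$, because its characteristic function is $g^4\le g$. Outside $B_T$,

$$\frac{dG}{dG'}\le2^de^{-3n^4/8}\le\frac\varepsilon4$$

for $n\ge n_0(d)$. Since $|\hat\nu|\le2\varepsilon$ on $B_T$ and $|\hat\nu|\le2$ everywhere, it follows that $|Q|\le5\varepsilon$ on $[-1,1]$.

Truncate $Q$ at degree $q=\lceil\log_2(1/\varepsilon)\rceil$. On $[-1/2,1/2]$ the truncation is bounded by $5\varepsilon+4\cdot2^{-q-1}\le7\varepsilon$. Bernstein's inequality for algebraic polynomials gives $Q'(0)\le14q\varepsilon$. Together with (7), this yields

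$$\sum_{j=1}^r|\nu(Z_j)|\le28q\varepsilon+2\varepsilon+\mu(W)+\mu_m(W).$$

*Integrality.* Since $m\mu_m(Z_j)$ is an integer, $|\nu(Z_j)|\ge m^{-1}\|a_jm/n\|$. Averaging over $m$ and using (6) gives (5). ∎

**Theorem 2.** Assume (b), and suppose that $\Delta_n^*(T_n)\to0$ along $\mathcal N$. Fix $0<\varepsilon\le1/2$ and a positive integer $A$, and put $\kappa=\min_{a\le A}\kappa(a)$. For each large $n\in\mathcal N$ and each $a\le A$, select $m\in\mathcal N$ with $m\ge n$ and $(n/m)\|am/n\|\ge\kappa/2$. Apply the Proposition with $T=T_n$ to the set $\mathcal M$ of these at most $A$ numbers.

Each $j$ with $a_j\le A$ contributes at least $\kappa/(2An)$ to the left side of (5). At most $n/A$ indices have $a_j>A$. Hence

$$\frac rn\ll\frac1A+\frac A\kappa\,\varepsilon\log\frac1\varepsilon.$$

Insert this in (4), and let $n\to\infty$ in $\mathcal N$, then $\varepsilon\to0$, then $A\to\infty$. We find that $E\Delta_n(T_n)\to0$ along $\mathcal N$, and (1) gives (a).

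Conversely, suppose that $\kappa(a)=0$. Then there is an infinite set $\mathcal N'\subset\mathcal N$ along which

$$\beta(n)=\sup_{m\in\mathcal N,\,m\ge n}\frac nm\Big\|\frac{am}n\Big\|\to0.$$

Let $M=\lceil n/a\rceil$. If $m\in\mathcal N$, $m\ge n$, and $b$ is an integer nearest to $am/n$, then

$$|m-bM|\le\frac na\Big\|\frac{am}n\Big\|+b\le m\Big(\beta(n)+\frac{2a}n\Big).$$

Given a uniform distribution on $M$ atoms, put $b$ points at each atom and then add or remove $|m-bM|$ points. The resulting $m$-point design has a transform that differs everywhere from that of the uniform distribution by at most

$$2\beta(n)+4a/n.\tag{9}$$

We choose inductively $n_1<n_2<\cdots$ in $\mathcal N'$, distributions $F_k$ and nondecreasing numbers $U_k\ge k$ with the following properties.

1. $F_k$ is uniform on $M_k=\lceil n_k/a\rceil$ rationally independent points $y$ of $[0,1]$.
2. Every vector in $\{\pm1\}^{M_k}$ is within $1/20$, in each coordinate, of $(e^{ity})_y$ for some $|t|\le U_k$.
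3. $|\hat F_{k+1}-\hat F_k|\le2^{-k-4}$ on $[-2U_k,2U_k]$.

Given $F_k$, Kronecker's theorem provides $U_k$. For property 3, take $n_{k+1}$ large, share $M_{k+1}$ points as evenly as possible among the atoms of $F_k$, and perturb them slightly.

By Lévy's continuity theorem the $F_k$ converge weakly to a distribution $F$, and $|C-\hat F_k|\le2^{-k-3}$ on $[-2U_k,2U_k]$. Put $T_n=U_k$ for $n_k\le n<n_{k+1}$, and $T_n=U_1$ for $n<n_1$. By (9), $\Delta_m^*(T_m)\to0$ along $\mathcal N$.

On the other hand, a greedy choice and Hoeffding's inequality give at least $e^{M_k/8}$ sign vectors at mutual Hamming distances at least $M_k/4$. The corresponding frequencies $t_p$ from property 2 satisfy

$$\operatorname{Re}C(t_p-t_q)\le\tfrac12+\tfrac1{10}+\tfrac1{16}<\tfrac34\qquad(p\ne q).$$

Lemma 2 gives $\liminf_kE\Delta_{n_k}(T_{n_k})\ge c/\sqrt a$. By (1), statement (a) fails. ∎

**Theorem 3.** Let $D$ be the least positive integer with $m\Delta_m(T;x)\le D$ for all $m\le n$. We shall prove that

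$$H_k\ll(D+d)k^2\qquad\text{whenever }k\ge1\text{ and }2\cdot4^kD\le n.\tag{10}$$

If $2D\le n$, then Lemma 1, with the largest $\ell$ such that $2\cdot4^\ell D\le n$, gives $E\Delta_n(T)\ll\sqrt{(D+d)/n}$. If $2D>n$, this bound is trivial. So (10) implies the first assertion. For the second, apply the first to $x_{n+1},\dots,x_{2n}$ with $T=T_n$. The maximum on the right side is then at most $3n\sup_{m\ge n}\Delta_m(T_m;x)$.

To prove (10), let $\tau$ be uniform on the ball of radius $T/(2\cdot36^k)$. We construct successively finer finite partitions $\mathcal P_0,\dots,\mathcal P_k$ of this ball, starting from the trivial one. Let $\tau_l$ be a copy of $\tau$ that is conditionally independent of $\tau$ given its cell in $\mathcal P_l$. Put

$$q_l(y)=Ee^{i\langle\tau-\tau_l,y\rangle}=E\big|E(e^{i\langle\tau,y\rangle}\mid\mathcal P_l)\big|^2,\qquad u_l=1-q_l^{\,36^{k-l}}.$$

By Jensen's inequality, $0\le q_l\le q_{l+1}\le1$. The function $1-u_l$ is the characteristic function of a random vector in $B_T$. Averaging over this vector in the definition of $D$ gives

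$$\Big|\sum_{j=1}^mu_l(x_j)-m\int u_l\,dF\Big|\le D,\qquad m\le n.\tag{11}$$

We arrange inductively that $\int u_l\,dF\le4^{-l}$, which is clear for $l=0$. Suppose it holds for some $l<k$, and take $m=8\cdot4^lD\le n$. By (11), $\sum_{j\le m}u_l(x_j)\le9D$. So at most $18D$ indices $j\le m$ have $u_l(x_j)>1/2$.

Divide the unit circle into $6^{k+1}$ equal arcs. Obtain $\mathcal P_{l+1}$ from $\mathcal P_l$ by recording, for each of these indices, the arc that contains $e^{i\langle\tau,x_j\rangle}$. For these indices $1-q_{l+1}(x_j)\le2\pi^2\,36^{-k-1}$, whence

$$u_{l+1}(x_j)\le36^{k-1}\cdot2\pi^2\,36^{-k-1}<1/36.$$

For the other indices,

$$u_{l+1}(x_j)\le1-(1-u_l(x_j))^{1/36}\le u_l(x_j)/18.$$

Thus $\sum_{j\le m}u_{l+1}(x_j)\le D$. A second use of (11) gives $\int u_{l+1}\,dF\le2D/m=4^{-l-1}$, completing the induction.

The last partition has at most $N=6^{18Dk(k+1)}$ cells, and

$$E\big(1-\operatorname{Re}C(\tau-\tau_k)\big)=\int u_k\,dF\le4^{-k}.$$

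The cells of probability at least $1/(2N)$ have total probability at least $1/2$. On one of them, therefore, the conditional expectation of $1-\operatorname{Re}C(\tau-\tau_k)$ is at most $2\cdot4^{-k}$. Given that cell, $\tau-\tau_k$ has density at most $2N(2\cdot36^k)^d/|B_T|$. This proves (10). ∎

**Theorem 4.** Put $b=I(L)/2>0$ and $s_k=\exp(-b2^k)$. To the finite binary words $v$ attach independent variables $U_v$, uniform on $[0,1]$. For an infinite binary word $\omega$ with initial segments $\omega|k$, let

$$f(\omega)=\sum_{k\ge0}s_kU_{\omega|k},$$

and let $f_k$ be the sum of the terms of index at most $k$. With the $U_v$ fixed, let $F$ be the law of $f$ under fair coin tossing. It is supported in $[0,\sum s_k]$. For fixed $\omega\ne\omega'$, the event $f(\omega)=f(\omega')$ has probability zero. By Fubini's theorem, $F$ is continuous for almost every choice of the $U_v$.

We show that almost every choice also gives $\limsup|C(t)|\le L$. Let $\lambda>0$ attain the supremum defining $I(L)$, and fix $\eta>0$. For $k\ge1$ write

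$$C(t)=2^{-k}\sum_{v\text{ of length }k}e^{its_kU_v}\zeta_v(t),$$

where $|\zeta_v(t)|\le1$ and the $\zeta_v(t)$ do not depend on the variables of level $k$. If $t\ge k/s_k$, then $ts_kU_v$, reduced modulo $2\pi$, has density at most $(1+2\pi/k)/(2\pi)$. Conditioning on the other levels and using the monotonicity of $I_0$, we get for each real $\theta$

$$E\exp\{\lambda2^k\operatorname{Re}(e^{i\theta}C(t))\}\le\{(1+2\pi/k)I_0(\lambda)\}^{2^k}.$$

Markov's inequality now gives

$$P\{\operatorname{Re}(e^{i\theta}C(t))\ge L+\eta\}\le\exp\{-2^k(2b+\lambda\eta-2\pi/k)\}.$$

The function $C$ has Lipschitz constant at most $\sum s_k$. So on the region $k/s_k\le t\le(k+1)/s_{k+1}$, $0\le\theta\le2\pi$, a fixed grid of $O_{\eta,L}(ke^{2b2^k})$ points determines $\operatorname{Re}(e^{i\theta}C(t))$ to within $\eta$. The union bounds over these grids are summable in $k$. By the Borel–Cantelli lemma, $\limsup|C(t)|\le L+2\eta$ almost surely. Let $\eta\downarrow0$ along a sequence, and fix a realization for which $F$ is continuous and $\limsup|C(t)|\le L$.

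For (ii), let $n=2^k$ and take the design formed by the values of $f_k$ on the $n$ words of length $k$. Its error on $[-T,T]$ is at most

$$T\sum_{l>k}s_l=O_L\big(Te^{-I(L)n}\big).$$

For (i), let $\omega_j$ list the binary digits of $j-1$, the least significant first, and put $x_j=f(\omega_j)$. Each word of length $l$ begins either $\lfloor n2^{-l}\rfloor$ or $\lceil n2^{-l}\rceil$ of the words $\omega_1,\dots,\omega_n$. Hence a function $\psi$ of the first $l$ digits satisfies

$$\Big|\sum_{j\le n}\psi(\omega_j)-nE\psi\Big|\le2^l\max|\psi|,$$

where the mean is taken under coin tossing. Apply this to each term of

$$e^{itf}=e^{itf_k}+\sum_{l>k}\big(e^{itf_l}-e^{itf_{l-1}}\big).$$

For every $k$ we obtain

$$n\Delta_n(T;x)\le2^k+T\sum_{l>k}2^ls_l.$$

Let $T=e^{\gamma n}$ and $\gamma'>\gamma$, and for large $n$ choose $k$ with $b2^k<\gamma'n\le b2^{k+1}$. The first term is less than $\gamma'n/b$. The second is $O_L(2^ke^{(\gamma-\gamma')n})$, which tends to zero. Letting $\gamma'\downarrow\gamma$ gives $\limsup\Delta_n(e^{\gamma n};x)\le\gamma/b=2\gamma/I(L)$. ∎
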